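\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}

\newcommand{\cq}{{\mathcal{Q}}}
\newcommand{\cR}{{\mathcal{R}}}
\newcommand{\cw}{{\mathcal{W}}}
\newcommand{\cs}{{\mathcal{S}}}
\newcommand{\rco}{R_{\mathrm{CO}}}
\allowdisplaybreaks

\title{Asymptotically Minimum Common Randomness for Repeated Symmetric PIR on Graph-Based Replicated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much common randomness $N$ non-colluding servers need to provide symmetric private information retrieval (SPIR) to $m$ users, when $K\geq 2$ messages are replicated according to a graph or hypergraph without isolated vertices. The users follow the protocol with independent randomness and may later pool their answers. The servers keep no record of past queries. For every such storage pattern, and over all linear and nonlinear schemes, we show that the minimum common randomness, in units of one message, is $\frac{m}{N-1}+\rco-o(1)$ as $m\to\infty$. Here, $\rco$ is the least communication that would let every server learn the whole database. On a connected graph, it equals $K$ minus the fractional spanning tree packing number. Thus, the cost per retrieval is the same as under full replication, and the storage pattern is paid for only once. With a one-time cost of $K$, the optimal cost per retrieval is attained at a download within $\frac{N}{N-1}$ messages of any PIR scheme. On stars, insisting on the optimal one-time cost raises the download from $O(\sqrt K)$ to order $K$ for large $m$. For the path on three vertices, the minimum is exactly $\frac m2+1-2^{-m}$ for every $m$.
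\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user fetches one of $K$ messages from $N$ servers so that no single server learns which message was fetched. The best ratio of retrieved to downloaded symbols is the PIR capacity \cite{SJ17}. Symmetric PIR (SPIR) \cite{GIKM} also requires that the user learn nothing about the remaining messages.

This second requirement can be met only if the servers share secret common randomness \cite{GIKM}. When every server stores every message, Sun and Jafar \cite{SJspir} showed that $\frac{1}{N-1}$ shared symbols per message symbol are necessary and sufficient. Coded storage \cite{WS19,WSS19} and multi-message retrieval by one user \cite{WBU22} have been treated since. In graph-based systems \cite{RTY,SGT23,GWXZ}, the vertices are servers and each message is kept only at the two ends of an edge. Meel and Ulukus introduced SPIR on such systems, first with randomness attached to the edges \cite{MU1} and then with randomness known to all servers \cite{MU2}. In the latter setting, they found the minimum randomness for the path on three vertices. They later showed that a retrieval on a path or a cycle needs about $\frac N2$ messages' worth of it \cite{MU3}.

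On these graphs, then, one retrieval requires a shared secret half as large as the database. Since a database serves many users, it matters whether this price must be paid for each of them. Our goal is to find the common randomness needed for $m$ retrievals by independent users, from servers that keep no record of past queries. For every graph or hypergraph $G$ without isolated vertices, we prove that it is
\begin{align}\label{eq:intro}
\frac{m}{N-1}+\rco(G)-o(1),\qquad m\to\infty,
\end{align}
where $\rco(G)$ is the rate of communication for omniscience of Csisz\'ar and Narayan \cite{CN04}. On a path, for instance, the cost is about $\frac{m}{N-1}+N-2$, while repeating a single-user scheme costs about $\frac{mN}{2}$. The formula covers graphs whose PIR capacity is unknown, and it involves omniscience although the servers never talk to each other.

Our main contribution is the converse for \eqref{eq:intro}, which needs no linearity assumption. The matching scheme combines the scheme of \cite{SJspir} with a linear omniscience code \cite{NN10,ESS10}. Encrypting a database once and then retrieving keys obliviously is a familiar idea in cryptography \cite{NP99}. Randomness lower bounds are also known in other models, namely distributed oblivious transfer \cite{BDDS} and SPIR with preprocessing, where the randomness must grow with the number of queries \cite{HPY}. We do not determine the SPIR capacity of a general graph, nor its exact minimum randomness for small $m$.

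\section{System Model}
The database $\cw=\{W_1,\ldots,W_K\}$ has $K\geq 2$ independent messages, each uniform on $\mathbb F_q^L$. Entropies are in $q$-ary units, and all random variables take finitely many values. There are $N\geq 2$ non-colluding servers. Message $W_k$ is stored on a nonempty set $\cs_k\subseteq[N]$, and $G$ is the hypergraph with edges $\cs_1,\ldots,\cs_K$, where repeated edges are allowed. We call $G$ a graph if $|\cs_k|=2$ for all $k$. We write $\cw_n$ for the set of messages at server $n$, and \emph{assume throughout that every $\cw_n$ is nonempty}. All servers know the common randomness $\cR$.

The system serves $m$ users, one in each session $j\in[m]$. User $j$ has private randomness $\cq_j$, and $\cq_1,\ldots,\cq_m,\cw,\cR$ are mutually independent. Let $\cq=(\cq_1,\ldots,\cq_m)$. To retrieve $W_k$, user $j$ sends server $n$ a query $Q_{j,n}^{[k]}$, which is a function of $\cq_j$, and receives
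\begin{align}\label{eq:answer}
A_{j,n}^{[k]}=\phi_{j,n}\big(Q_{j,n}^{[k]},\cw_n,\cR\big).
\end{align}
The functions $\phi_{j,n}$ are arbitrary. They may change with the session, but they do not depend on earlier queries. Let $A_j^{[k]}$ denote the $N$ answers of session $j$. For $T\subseteq[m]$, let $A_T^{[k]}=(A_j^{[k]})_{j\in T}$ and $A_{T,n}^{[k]}=(A_{j,n}^{[k]})_{j\in T}$.

An $m$-session scheme must meet three requirements. For user privacy, we need, for all $j,n,k$,
\begin{align}\label{eq:user}
Q_{j,n}^{[k]}\sim Q_{j,n}^{[1]}.
\end{align}
The entire view of a server then has the same distribution for all demands. For reliability, we need, for all $j,k$,
\begin{align}\label{eq:rel}
H(W_k|A_j^{[k]},\cq_j)=0.
\end{align}
For database privacy, the users together must learn nothing about the messages that none of them requested. That is, for all $(\theta_1,\ldots,\theta_m)\in[K]^m$,
\begin{align}\label{eq:db}
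I\big(\cw\setminus\{W_{\theta_1},\ldots,W_{\theta_m}\};A_1^{[\theta_1]},\ldots,A_m^{[\theta_m]}\,\big|\,\cq\big)=0.
\end{align}
The case $m=1$ is the problem of \cite{MU2}.

The randomness ratio and the download cost of a scheme are
\begin{align}
\rho=\frac{H(\cR)}{L},\qquad D=\frac{1}{mL}\sum_{j=1}^m\sum_{n=1}^N H(A_{j,n}^{[1]}|\cq),
\end{align}
and its rate is $1/D$. We condition on $\cq$ since the users know their queries. Let $\rho_m^*(G)$ be the infimum of $\rho$ over all $L$ and all $m$-session schemes. A PIR scheme is a scheme with $m=1$, without $\cR$ and without \eqref{eq:db}. The supremum of PIR rates is $\mathscr C_{PIR}(G)$. A scheme is linear if $\cR$ is a uniform vector over $\mathbb F_q$ and, for each query, the answer is linear in $(\cw_n,\cR)$.

\section{Main Results}
Our first result depends on $G$ through the following quantity.

\begin{definition}[Communication for Omniscience \cite{CN04}]
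For $S\subseteq[N]$, let $\kappa(S)=|\{k:\cs_k\subseteq S\}|$. Then $\rco(G)$ is the minimum of $\sum_{n=1}^N r_n$ over real vectors $r$ with
\begin{align}\label{eq:lp}
\sum_{n\in S}r_n\geq\kappa(S)\quad\text{for all }\emptyset\neq S\subsetneq[N].
\end{align}
\end{definition}
The singleton constraints force $r_n\geq0$. Charging each message to one of its servers shows that $\rco(G)\leq K$.

\begin{theorem}\label{thm:main}
For every storage hypergraph $G$ and every $m\geq1$,
\begin{align}\label{eq:main}
0\leq\frac{m}{N-1}+\rco(G)-\rho_m^*(G)\leq (N+1)K\,2^{-a},
\end{align}
where $a=\big\lfloor\sqrt{m/(3N^4K)}\big\rfloor$. In particular,
\begin{align}
\lim_{m\to\infty}\Big(\rho_m^*(G)-\frac{m}{N-1}\Big)=\rco(G).
\end{align}
\end{theorem}
The scheme is given in Section~\ref{sec:algo} and the converse in Section~\ref{sec:general}. Under full replication, $\rco=0$ and we recover the value $\frac1{N-1}$ of \cite{SJspir} for each retrieval.

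For a connected graph, let $\sigma(G)$ be the largest total weight that can be placed on spanning trees so that each edge carries weight at most $1$. Nitinawarat and Narayan \cite{NN10} proved that $\rco(G)=K-\sigma(G)$, which gives the following.

\begin{corollary}
For a connected graph $G$, as $m\to\infty$,
\begin{align}
\rho_m^*(G)=\frac{m}{N-1}+K-\sigma(G)-o(1).
\end{align}
The one-time cost $K-\sigma(G)$ is $N-2$ for the path $\mathbb P_N$ and every other tree, $\frac{N(N-2)}{N-1}$ for the cycle $\mathbb C_N$, and $\frac{N(N-2)}{2}$ for the complete graph.
\end{corollary}

On graphs, we also have bounds that are useful for smaller $m$.

\begin{theorem}\label{thm:finite}
For every graph $G$ and every $m\geq1$,
\begin{align}
\rho_m^*(G)&\geq\frac{m}{N-1}+K\Big(1-\frac2N-\frac{2K}{m}\Big),\label{eq:finite}\\
\rho_1^*(G)&\geq\frac{1}{2\,\mathscr C_{PIR}(G)}-1.\label{eq:oneshot}
\end{align}
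\end{theorem}
By \eqref{eq:main} and \eqref{eq:finite}, if $m/K\to\infty$ and $m/(NK)\to0$, then $\rho_m^*(G)=(1+o(1))K$. In this range, the one-time cost is the leading term. By \eqref{eq:oneshot}, on any graph, a session that uses only its own randomness consumes at least half the optimal PIR download, less one message. The next result shows that reusing randomness costs little or nothing in rate.

\begin{theorem}\label{thm:rate}
Let $G$ be a storage hypergraph and let $m\geq1$.
\begin{enumerate}
\item Any PIR scheme on $G$ with download cost $D'$ yields an $m$-session scheme with
\begin{align}
D\leq D'+\frac{N}{N-1},\qquad \rho=\frac{m}{N-1}+K.
\end{align}
\item Any linear one-session SPIR scheme on $G$ with download cost $D'$ yields an $m$-session scheme with
\begin{align}
D\leq D',\qquad\rho=m+K.
\end{align}
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:reuse}. The second part applies to all the schemes of \cite{MU2}.

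\begin{theorem}\label{thm:p3}
For every $m\geq1$,
\begin{align}
\rho_m^*(\mathbb P_3)=\frac m2+1-2^{-m},
\end{align}
and this value is attained at rate $\frac12$.
\end{theorem}
We prove this in Sections~\ref{sec:p3ach} and \ref{sec:p3conv}. The case $m=1$ is due to \cite{MU2}, where $\frac12$ is also shown to be the capacity. Theorem~\ref{thm:p3} shows that the vanishing term in \eqref{eq:intro} cannot be dropped.

On $\mathbb P_3$, as under full replication \cite{SJspir}, the least randomness that makes SPIR feasible already permits the best rate. Our last result shows that this fails in general.

\begin{theorem}\label{thm:star}
Let $G$ be the star with $K$ leaves, for which $N=K+1$ and $\rco=K-1$. If an $m$-session scheme has $\rho\leq\frac mK+K-1+\delta$ with $\delta\geq0$, then
\begin{align}
D\geq\sum_{k=1}^K\max\{1-k\lambda,0\},\quad \lambda=\frac1K+\delta+\frac{2K^2}{m}.
\end{align}
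Hence, any sequence of schemes with $\rho-\rho_m^*(G)\to0$ as $m\to\infty$ has $\liminf D\geq\frac{K-1}{2}$.
\end{theorem}
The star has a PIR scheme with $D'=O(\sqrt K)$ \cite{SGT23}, so Theorem~\ref{thm:rate} gives $D=O(\sqrt K)$ at $\delta=1$. One extra message of randomness, supplied once, therefore lowers the order of the download in all sessions. Theorems~\ref{thm:finite} and \ref{thm:star} are proved in Section~\ref{sec:graphs}.

\section{Repeated SPIR from Omniscience Schemes}
In this section, we construct the schemes for Theorems~\ref{thm:main}, \ref{thm:rate} and \ref{thm:p3}. The first scheme uses a padded \emph{hint}, which is the same in all sessions and reveals nothing about the database. Each server can compute the whole database up to an offset determined by the hint, and the user removes these offsets.

\subsection{Motivating Examples}
\begin{example}[Path graph]
On $\mathbb P_3$, server 1 stores $W_1$, server 3 stores $W_2$, and server 2 stores both. Let $L=2$, and let the hint be $P=W_1+W_2+Z$, where $Z\in\mathbb F_q^2$ is part of $\cR$. With $W=(W_1,W_2)$, the servers can compute
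\begin{align}
V_1&=(W_1,-W_1-Z)=W-(0,P),\\
V_2&=W,\\
V_3&=(-W_2-Z,W_2)=W-(P,0).
\end{align}
A user who has $P$ can turn any linear function of $V_n$ into the same function of $W$. The servers can thus run the fully replicated scheme of \cite{SJspir}, using one new random symbol per session. This gives $\rho=\frac m2+1$.
\end{example}

\begin{example}[Cyclic graph]
On $\mathbb C_3$ with $L=2$, let servers $1,2,3$ store $\{c,a\}$, $\{a,b\}$, $\{b,c\}$, respectively. Their hints are $P_1=c_1+a_2+z_1$, $P_2=a_1+b_2+z_2$ and $P_3=b_1+c_2+z_3$, one for each spanning tree. Server 1 lacks $b$, but it can compute $b_1-P_3=-c_2-z_3$ and $b_2-P_2=-a_1-z_2$. The other servers are symmetric. This gives $\rho=\frac m2+\frac32$, compared with $\frac{7m}{4}$ for $m$ independent runs of the scheme in \cite{MU2}.
\end{example}

\subsection{Algorithm Description}\label{sec:algo}
Take a rational optimal solution $r$ of \eqref{eq:lp}. Let $\ell$ be a positive multiple of $N-1$ for which all $r_n\ell$ are integers. Let $\mathbb F$ be an extension of $\mathbb F_q$ of sufficiently large degree $\nu$, and set $L=\nu\ell$. We regard the database as a column $W\in\mathbb F^{K\ell}$. The following fact is standard \cite{NN10,ESS10}, and we include its short proof.

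\begin{lemma}\label{lem:code}
There is a matrix $\mathbf F$ over $\mathbb F$, made of blocks $\mathbf F_1,\ldots,\mathbf F_N$, with the following properties for every $n$. The block $\mathbf F_n$ has $r_n\ell$ rows, $\mathbf F_nW$ depends only on $\cw_n$, and
\begin{align}\label{eq:omni}
W=\mathbf J_nW+\bm\Gamma_n\mathbf FW
\end{align}
for some matrices $\mathbf J_n,\bm\Gamma_n$ such that $\mathbf J_nW$ depends only on $\cw_n$.
\end{lemma}
\begin{Proof}
Treat the permitted entries of $\mathbf F$ as indeterminates, and fix $n$. Take any nonempty set of columns whose symbols are not stored at server $n$. Let $\mathcal J$ index the messages to which they belong, and let $S=\bigcup_{k\in\mathcal J}\cs_k$. Then $n\notin S$, so these columns have permitted entries in $\ell\sum_{i\in S}r_i\geq\ell\kappa(S)\geq\ell|\mathcal J|$ rows. By Hall's theorem, the columns missing at server $n$ can be matched to distinct rows. The corresponding minor is a nonzero polynomial. Over a large field, one assignment makes these minors nonzero for all $n$. Each server can then solve for its missing symbols from $\mathbf FW$ and $\cw_n$.
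\end{Proof}

Split each message into $N-1$ equal blocks. For $n<N$, let $\mathbf E_{k,n}$ be the matrix that selects the $n$th block of $W_k$ from $W$, and let $\mathbf E_{k,N}=\mathbf 0$.

\paragraph{Common randomness assignment} Let $\cR=(Z,\xi_1,\ldots,\xi_m)$ be uniform, where $Z$ has $\rco\ell$ symbols of $\mathbb F$ and each $\xi_j$ has $\frac{\ell}{N-1}$ symbols. The hint is $P=\mathbf FW+Z$. Server $n$ can compute its own block $P_n$ of $P$. By \eqref{eq:omni}, it can also compute
\begin{align}
V_n=\mathbf J_nW-\bm\Gamma_nZ=W-\bm\Gamma_nP.
\end{align}

\paragraph{Query generation} User $j$ draws a uniform $\frac{\ell}{N-1}\times K\ell$ matrix $\mathbf M_j$. To retrieve $W_k$, the user sends $\mathbf M_{j,n}=\mathbf M_j+\mathbf E_{k,n}$ to server $n$.

\paragraph{Answer formation} Server $n$ returns $P_n$ and $\mathbf M_{j,n}V_n+\xi_j$.

This gives $\rho=\frac{m}{N-1}+\rco$ and $D\leq\frac N{N-1}+\rco$. It remains to check the three requirements.

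\textit{Reliability:} The user has all of $P$. Adding $\mathbf M_{j,n}\bm\Gamma_nP$ to the second part of the $n$th answer gives
\begin{align}\label{eq:corrected}
(\mathbf M_jW+\xi_j)+\mathbf E_{k,n}W.
\end{align}
Subtracting the value for $n=N$ from the others yields $W_k$.

\textit{User privacy:} Each $\mathbf M_{j,n}$ is uniform for every $k$.

\textit{Database privacy:} By \eqref{eq:corrected}, the answers of all sessions are determined by $\cq$, the requested messages, and the tuple $\big(P,(\mathbf M_jW+\xi_j)_{j\in[m]}\big)$. This tuple is uniform given $(\cw,\cq)$, so \eqref{eq:db} holds.

This proves the first inequality of \eqref{eq:main}.

\subsection{Reusing PIR and SPIR Schemes}\label{sec:reuse}
We now prove Theorem~\ref{thm:rate}. In both parts, $\cR=(Z,\xi_1,\ldots,\xi_m)$ is uniform, and $Z=(Z_1,\ldots,Z_K)$ has the size of the database.

For the first part, repeat the PIR scheme if necessary so that $N-1$ divides $L$. Let each $\xi_j$ have $\frac{L}{N-1}$ symbols. User $j$ runs the PIR scheme on the database $W+Z$ and obtains $W_k+Z_k$. With an independent uniform $\mathbf M_j$, the user also downloads $(\mathbf M_j+\mathbf E_{k,n})Z+\xi_j$ from every server $n$, and obtains $Z_k$ as above. Both queries are private. All answers are determined by $\cq$, the requested messages, and the tuple
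\begin{align}\label{eq:tuple}
\big(W+Z,\ (\mathbf M_jZ+\xi_j)_{j\in[m]}\big).
\end{align}
This tuple is uniform given $(\cw,\cq)$, which proves the first part.

For the second part, write the answers of the given scheme as $\mathbf U_nW+\mathbf C_n\cR'$, where $\cR'$ is its common randomness and the matrices are determined by the query to server $n$. Delete redundant rows, so that $(\mathbf U_n\ \mathbf C_n)$ has full row rank. The expected total number of rows is then $D'L$. Given the queries, a single answer is independent of $\cw$ (Lemma~\ref{lem:indep} below), so $\mathbf C_n$ itself has full row rank. By reliability, for each $k$ and each value of the user's randomness, there are matrices $\mathbf D_n$ with
\begin{align}\label{eq:decoder}
\sum_n\mathbf D_n\mathbf U_n=\mathbf E_k,\qquad\sum_n\mathbf D_n\mathbf C_n=\mathbf 0,
\end{align}
where $\mathbf E_k$ selects $W_k$ from $W$.

We claim that there is one matrix $\bm\Lambda$ with $L$ columns, over an extension field $\mathbb F$, such that in all these cases
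\begin{align}\label{eq:rank}
\operatorname{rank}\big(\mathbf D_1\mathbf C_1\bm\Lambda\ \ \cdots\ \ \mathbf D_N\mathbf C_N\bm\Lambda\big)=L.
\end{align}
Consider a single case, and pick $L$ independent columns of $(\mathbf D_1\cdots\mathbf D_N)$. If the $i$th of them lies in $\mathbf D_n$, choose the $i$th column of $\bm\Lambda$ so that $\mathbf C_n$ maps it to the corresponding unit vector. Then \eqref{eq:rank} holds, so some $L\times L$ minor is a nonzero polynomial in the entries of $\bm\Lambda$. There are finitely many cases, and the claim follows for large $\mathbb F$.

Now let each message and each $\xi_j$ consist of $L$ symbols of $\mathbb F$. User $j$ draws the queries of the given scheme. Using \eqref{eq:rank}, the user finds matrices $\mathbf B_n$ with $\sum_n\mathbf D_n\mathbf C_n\bm\Lambda\mathbf B_n=-\mathbf I$. The user then draws an independent uniform $L\times KL$ matrix $\mathbf M_j$, and sends server $n$ its original query together with $\mathbf M_{j,n}=\mathbf M_j+\mathbf B_n\mathbf E_k$. The answer is
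\begin{align}
\mathbf U_n(W+Z)+\mathbf C_n\bm\Lambda(\mathbf M_{j,n}Z+\xi_j),
\end{align}
which has the original number of rows. By \eqref{eq:decoder}, applying $\mathbf D_n$ and summing over $n$ gives $(W_k+Z_k)-Z_k=W_k$. The matrix $\mathbf M_{j,n}$ is uniform and independent of the original query, so \eqref{eq:user} holds. The answers are again determined by $\cq$, the requested messages and \eqref{eq:tuple}, so \eqref{eq:db} holds. This proves Theorem~\ref{thm:rate}.

\subsection{Achievability for $\mathbb P_3$}\label{sec:p3ach}
Let $L=2^m$, and index the symbols of $a=W_1$ and $b=W_2$ by $x\in\{0,1\}^m$. Let $\cR=(p,\xi_1,\ldots,\xi_m)$ have independent parts, where $p$ is uniform among the vectors of $\mathbb F_q^L$ with zero sum and each $\xi_j$ is uniform on $\mathbb F_q^{L/2}$. Then $\rho=\frac m2+1-2^{-m}$.

User $j$ draws a uniform bit $c_j$ and a uniform $\frac L2\times L$ matrix $\mathbf M_j$. Let $I=\{x:x_j=c_j\}$, let $\bar I$ be its complement, and let $z_j=\mathbf M_jp+\xi_j$. The answers are shown in Table~\ref{tab:p3}. They contain $2L$ symbols and determine the requested message.

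\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
&server 1&server 2&server 3\\
\hline
$\theta_j=1$&$a_{\bar I}+z_j$&$z_j,\ (a+b+p)_I$&$(b+p)_I+z_j$\\
\hline
$\theta_j=2$&$(a+p)_I+z_j$&$z_j,\ (a+b+p)_I$&$b_{\bar I}+z_j$\\
\hline
\end{tabular}
\caption{Answers in session $j$ for $\mathbb P_3$.}
\label{tab:p3}
\end{table}

Each query names one of the two halves and the matrix to be applied to $p$. This pair is uniform under both demands, which gives user privacy. Database privacy needs checking only when all users request the same message. The answers are then determined by $\cq$, that message, $z_1,\ldots,z_m$, and the restriction of $a+b+p$ to the union of the $m$ sets $I$. This union misses exactly one index, so $p$ is uniform on it. Hence, the restriction and the $z_j$ are jointly uniform given $(\cw,\cq)$.

\section{Lower Bound on Common Randomness}
Fix any $m$-session scheme, and write
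\begin{align}
\gamma=\frac1{N-1},\quad h(\cdot)=\frac{H(\cdot|\cq)}{L},\quad g(\cdot)=\frac{H(\cdot|\cw,\cq)}{L}.
\end{align}
Conditional versions are defined in the usual way, and $I_h,I_g$ are the corresponding mutual informations. Note that $N\gamma-1=\gamma$. By \eqref{eq:answer}, every collection $\Pi$ of answers satisfies
\begin{align}\label{eq:basic}
\rho\geq g(\Pi).
\end{align}

We call $X_{j,n}=A_{j,n}^{[1]}$ a \emph{probe} at server $n$, and write $X_{T,n}=(X_{j,n})_{j\in T}$. A \emph{probe set} is a set of probes from distinct sessions. A \emph{$k$-history} consists of a probe set and any answers with superscript $k$ from the other sessions. A session is \emph{fresh} for a collection if it contributes no answer to it. The first lemma extends the usual consequence of user privacy \cite{SJspir,MU2} to several sessions.

\begin{lemma}\label{lem:swap}
Consider a collection of answers, messages, and possibly $\cR$. If a session contributes exactly one answer, then changing the superscript of that answer does not change the value of $h$ on the collection.
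\end{lemma}
\begin{Proof}
Since $(\cw,\cR)$ is independent of $\cq$, \eqref{eq:answer} shows that $h$ is the expectation of a function of the queries involved. The query in question is independent of the other sessions. By \eqref{eq:user}, its law does not depend on the superscript.
\end{Proof}

\begin{lemma}\label{lem:indep}
If $\Pi$ is a $k$-history and $Y$ is a probe set, then
\begin{align}
h(\Pi|W_k)=g(\Pi),\qquad h(Y)=g(Y).
\end{align}
\end{lemma}
\begin{Proof}
By Lemma~\ref{lem:swap}, we may give every probe of $\Pi$ the superscript $k$. When all users request $W_k$, \eqref{eq:rel} and \eqref{eq:db} give $I_h(\cw\setminus\{W_k\};A_{[m]}^{[k]},W_k)=0$. This implies the first identity. A probe set is both a $1$-history and a $2$-history. Thus, $I_h(Y;W_1)\leq I_h(Y;W_1|W_2)=0$, and $h(Y)=h(Y|W_1)=g(Y)$.
\end{Proof}

The next lemma bounds from both sides what a new session adds.

\begin{lemma}\label{lem:fresh}
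Let session $j$ be fresh for a $k$-history $\Pi$ and for a probe set $Y$. Then, for every $n_0\in[N]$,
\begin{align}
\sum_{n\neq n_0}g(X_{j,n}|\Pi)&\geq1,\label{eq:f1}\\
\sum_{n=1}^N g(X_{j,n}|\Pi)&\geq N\gamma,\qquad g(A_j^{[k]}|\Pi)\geq\gamma,\label{eq:f2}\\
g(A_j^{[k]}|Y)&\leq\sum_{n=1}^N g(X_{j,n}|Y)-1.\label{eq:f3}
\end{align}
\end{lemma}
\begin{Proof}
Choose $k'\neq k$. Since $(\Pi,X_{j,n_0})$ is a $k$-history, Lemmas~\ref{lem:swap} and \ref{lem:indep} and reliability give
\begin{align}
1&=h(W_{k'}|\Pi,A_{j,n_0}^{[k']},W_k)\\
&\leq\sum_{n\neq n_0}h(A_{j,n}^{[k']}|\Pi,W_k)=\sum_{n\neq n_0}g(X_{j,n}|\Pi).
\end{align}
Summing \eqref{eq:f1} over $n_0$ gives the first part of \eqref{eq:f2}. Some $n$ therefore has $g(A_{j,n}^{[k]}|\Pi)=g(X_{j,n}|\Pi)\geq\gamma$, which gives the second part. Finally, $h(W_k|Y)=1$ by Lemma~\ref{lem:indep}. Hence, by reliability,
\begin{align}
g(A_j^{[k]}|Y)&\leq h(A_j^{[k]}|Y,W_k)=h(A_j^{[k]}|Y)-1\\
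&\leq\sum_{n=1}^N h(A_{j,n}^{[k]}|Y)-1,
\end{align}
and Lemmas~\ref{lem:swap} and \ref{lem:indep} turn this into \eqref{eq:f3}.
\end{Proof}

Next, we show that many sessions together with $\cR$ nearly determine the database, even if they all request the same message.

\begin{lemma}\label{lem:leak}
For every $k$ and every set $T$ of $t\geq1$ sessions,
\begin{align}
h(\cw|A_T^{[k]},\cR)\leq Ke^{-t/(NK)}.
\end{align}
If $G$ is a graph, the left side is also at most $2K^2/t$.
\end{lemma}
\begin{Proof}
Number the sessions so that $T=[t]$. Let $\Pi_j=(A_{[j]}^{[k]},\cR)$, $\eta_j=h(\cw|\Pi_j)$ and $c_j=\sum_n h(A_{j,n}^{[k]}|\Pi_{j-1})$. For every $k'$, reliability and Lemma~\ref{lem:swap} give
\begin{align}\label{eq:cj}
h(W_{k'}|\Pi_{j-1})\leq\sum_{n=1}^N h(A_{j,n}^{[k']}|\Pi_{j-1})=c_j.
\end{align}
Thus, $\eta_{j-1}\leq Kc_j$. Also, $c_j\leq Nh(A_j^{[k]}|\Pi_{j-1})=N(\eta_{j-1}-\eta_j)$. Therefore $\eta_j\leq(1-\frac1{NK})\eta_{j-1}$, and the first bound follows from $\eta_0=K$. On a graph, $\sum_jc_j\leq\sum_nh(A_{T,n}^{[k]}|\cR)\leq\sum_n|\cw_n|=2K$. Hence, $t\eta_t\leq K\sum_jc_j\leq2K^2$.
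\end{Proof}

The last lemma adapts the single-session argument of \cite{MU2}, which separates one server from the rest.

\begin{lemma}\label{lem:single}
If $W_k\in\cw_n$, then
\begin{align}\label{eq:s1}
\rho\geq g(X_{[m],n})+K-|\cw_n|-h(\cw|A_{[m]}^{[k]},\cw_n,\cR).
\end{align}
Moreover, for every $n_0\in[N]$,
\begin{align}\label{eq:s2}
\sum_{n\neq n_0}g(X_{[m],n})\geq m-1+\sum_{n\neq n_0}h(X_{1,n})\geq m.
\end{align}
\end{lemma}
\begin{Proof}
Let $A=A_{[m]}^{[k]}$. By \eqref{eq:basic} and Lemmas~\ref{lem:swap} and \ref{lem:indep},
\begin{align}
\rho\geq h(A|W_k)&=g(X_{[m],n})+h(A|A_{[m],n}^{[k]},W_k)\\
&\geq g(X_{[m],n})+h(A|\cw_n,\cR).
\end{align}
The last term equals $I_h(A;\cw|\cw_n,\cR)$, which gives \eqref{eq:s1}. For \eqref{eq:s2}, use $g(X_{[m],n})\geq\sum_jg(X_{j,n}|A_{[j-1]}^{[1]})$ and apply \eqref{eq:f1} to each $j$, noting that $g(X_{1,n})=h(X_{1,n})$.
\end{Proof}

\subsection{Converse for $\mathbb P_3$}\label{sec:p3conv}
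Let $\Pi_j=(A_{[j]}^{[1]},W_1,\cR)$. Given $\Pi_{j-1}$ and $\cq$, every answer of server 1 is known. As in \eqref{eq:cj},
\begin{align}
h(W_2|\Pi_{j-1})&\leq h(X_{j,2}|\Pi_{j-1})+h(X_{j,3}|\Pi_{j-1})\\
&\leq2h(A_j^{[1]}|\Pi_{j-1})\\
&=2\big(h(W_2|\Pi_{j-1})-h(W_2|\Pi_j)\big).
\end{align}
Hence, $h(W_2|\Pi_m)\leq2^{-m}$, and \eqref{eq:s1} gives $\rho\geq g(X_{[m],1})+1-2^{-m}$. By symmetry, the same bound holds with $g(X_{[m],3})$. Averaging the two and using \eqref{eq:s2} with $n_0=2$ yields $\rho\geq\frac m2+1-2^{-m}$. This completes the proof of Theorem~\ref{thm:p3}.

\subsection{Proof of Lower Bound for General $G$}\label{sec:general}
The idea is as follows. If $\rho-m\gamma$ is bounded, then after many probes, each new probe adds only about $\gamma$ to the entropy. We show that the entropies which the servers contribute in excess of this steady amount nearly satisfy \eqref{eq:lp}.

The lemmas above hold for every choice of sessions. They therefore remain true when each entropy is averaged over the $m!$ relabelings of the sessions. \emph{From now on, $h$ and $g$ denote these averages}, which are invariant under relabeling.

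\textit{Step 1: Excess entropy.} For $s\geq0$ with $Ns<m$, let $Y^{(s)}$ be a probe set with $s$ probes at each server, and let $j$ be fresh for it. Define
\begin{align}
\beta_n(s)&=g(X_{j,n}|Y^{(s)}),\\
\epsilon_s&=\sum_{n=1}^N\beta_n(s)-N\gamma,\\
y_s&=g(Y^{(s)})-Ns\gamma.
\end{align}
Then $y_0=0$, and $\epsilon_s\geq0$ by \eqref{eq:f2}. A fresh probe at server $n$, conditioned on a probe set with at most $s$ probes per server, has $g$-entropy at least $\beta_n(s)$. Adding $N$ probes to $Y^{(s-1)}$ one at a time thus gives
\begin{align}\label{eq:incr}
y_s-y_{s-1}\geq\epsilon_s.
\end{align}
By \eqref{eq:f2}, each of the $m-Ns$ sessions outside $Y^{(s)}$, taken in full with demand $1$, adds at least $\gamma$. Hence, by \eqref{eq:basic},
\begin{align}\label{eq:rho}
\rho\geq g(Y^{(s)})+(m-Ns)\gamma=m\gamma+y_s.
\end{align}

\textit{Step 2: Each new probe adds almost exactly $\gamma$.} Fix $s,t\geq1$ with $2Ns+t\leq m$, and write $\epsilon=\epsilon_s$ and $\eta=Ke^{-t/(NK)}$. Take two probe sets $Y,Y'$, each with $s$ probes per server, and a set $T$ of $t$ sessions, all on disjoint sessions. By \eqref{eq:f1} with $n_0=n$,
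\begin{align}\label{eq:up}
\beta_n(s)\leq N\gamma+\epsilon-1=\gamma+\epsilon.
\end{align}
Let $\Pi\supseteq Y$ be a probe set for which $j$ is fresh. Apply \eqref{eq:f1} with any $n_0\neq n$, and bound the other $N-2$ terms by \eqref{eq:up}. This gives $g(X_{j,n}|\Pi)\geq\gamma-(N-2)\epsilon$. By the chain rule,
\begin{align}\label{eq:low}
g(X_{T,n}|Y)\geq t\gamma-(N-2)t\epsilon.
\end{align}

\textit{Step 3: A constraint for every set of servers.} Fix $\emptyset\neq S\subsetneq[N]$ and let $B=[N]\setminus S$. Let $Y_n$, $Y_S$ and $Y_B$ be the probes of $Y$ at server $n$, in $S$ and in $B$, respectively, and let $\cw_B=\bigcup_{n\in B}\cw_n$. Choose a server $b\in B$ and a message $W_k\in\cw_b$, and put $A=A_T^{[k]}$. Since $(A,Y_B)$ is a $k$-history,
\begin{align}
g(A|Y_B)&=h(A|Y_B,W_k)\\
&=g(X_{T,b}|Y_B)+h(A|A_{T,b}^{[k]},Y_B,W_k)\label{eq:c1}\\
&\geq g(X_{T,b}|Y)+h(A|\cw_B,\cR)\label{eq:c2}\\
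&\geq t\gamma-(N-2)t\epsilon+\kappa(S)-\eta.\label{eq:c3}
\end{align}
Here, \eqref{eq:c1} uses Lemmas~\ref{lem:swap} and \ref{lem:indep}. Step \eqref{eq:c2} holds because $(A_{T,b}^{[k]},Y_B,W_k)$ is a function of $(\cw_B,\cR,\cq)$. Step \eqref{eq:c3} follows from \eqref{eq:low} and Lemma~\ref{lem:leak}, since $h(A|\cw_B,\cR)=\kappa(S)-h(\cw|A,\cw_B,\cR)$.

On the other hand, applying \eqref{eq:f3} and \eqref{eq:f2} to each session of $T$ gives
\begin{align}
g(A|Y)=g(A|Y')&\leq t(\gamma+\epsilon),\label{eq:c4}\\
g(A|Y,Y')&\geq t\gamma.\label{eq:c5}
\end{align}
From \eqref{eq:c3}--\eqref{eq:c5}, we obtain
\begin{align}
I_g(A;Y_S|Y_B)&\geq\kappa(S)-\eta-(N-1)t\epsilon,\label{eq:i1}\\
I_g(A;Y_S|Y_B,Y')&\leq I_g(A;Y|Y')\leq t\epsilon.\label{eq:i2}
\end{align}
With $\Delta=\eta+Nt\epsilon$, it follows that
\begin{align}
g(Y_S|Y_B)&=I_g(A;Y_S|Y_B)+g(Y_S|Y_B,A)\\
&\geq I_g(A;Y_S|Y_B)+g(Y_S|Y_B,Y',A)\\
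&\geq\kappa(S)-\Delta+g(Y_S|Y_B,Y')\label{eq:c6}\\
&\geq\kappa(S)-\Delta+s\sum_{n\in S}\beta_n(2s).\label{eq:cut}
\end{align}
Here, \eqref{eq:c6} uses \eqref{eq:i1} and \eqref{eq:i2}. Step \eqref{eq:cut} is the chain rule, in which each probe is conditioned on at most $2s$ probes per server. The demand $k$ was chosen according to $S$, but it does not appear in \eqref{eq:cut}. We may therefore use \eqref{eq:cut} for all $S$ at once.

\textit{Step 4: A feasible omniscience vector.} Define
\begin{align}
r_n=g(Y_n|Y_1,\ldots,Y_{n-1})-s\beta_n(2s)+\Delta.
\end{align}
Since conditioning reduces entropy, $\sum_{n\in S}g(Y_n|Y_1,\ldots,Y_{n-1})\geq g(Y_S|Y_B)$. Together with \eqref{eq:cut} and $\Delta\geq0$, this shows that $r$ satisfies \eqref{eq:lp}. Using $\sum_n\beta_n(2s)\geq N\gamma$ and \eqref{eq:incr}, we get
\begin{align}
\rco&\leq\sum_{n=1}^N r_n\leq y_s+N\Delta\\
&\leq y_s+N\eta+N^2t\,(y_s-y_{s-1}).\label{eq:rec}
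\end{align}

\textit{Step 5: Solving the recursion.} Keep $t$ fixed, and let $u_s=\rco-N\eta-y_s$. Then \eqref{eq:rec} reads $u_s\leq\frac{N^2t}{N^2t+1}u_{s-1}$ for every $s\geq1$ with $2Ns+t\leq m$. Since $u_0\leq K$, and $(1+1/x)^x\geq2$ for $x\geq1$, we have $u_s\leq K2^{-s/(N^2t)}$. By \eqref{eq:rho},
\begin{align}
\rho\geq m\gamma+\rco-NKe^{-t/(NK)}-K2^{-s/(N^2t)}.
\end{align}
Let $a$ be as in Theorem~\ref{thm:main}. If $a\geq1$, take $t=NKa$ and $s=N^3Ka^2$. Then $2Ns+t\leq3N^4Ka^2\leq m$, and the two error terms add up to at most $(N+1)K2^{-a}$. If $a=0$, the bound follows from \eqref{eq:rho} with $s=0$ and from $\rco\leq K$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lower Bounds for Graphs and Stars}\label{sec:graphs}
Let $G$ be a graph. By \eqref{eq:s1} and Lemma~\ref{lem:leak}, every server $n$ satisfies
\begin{align}\label{eq:g1}
\rho\geq g(X_{[m],n})+K-|\cw_n|-\frac{2K^2}{m}.
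\end{align}
Summing \eqref{eq:s2} over $n_0$ gives $\sum_ng(X_{[m],n})\geq Nm\gamma$. Averaging \eqref{eq:g1} over $n$, with $\sum_n|\cw_n|=2K$, proves \eqref{eq:finite}.

For \eqref{eq:oneshot}, let $m=1$ and $A=A_1^{[1]}$. If the user draws $\cR$ and sends it with every query, we obtain a PIR scheme with download cost $\sum_nh(X_{1,n}|\cR)$. By the chain rule,
\begin{align}
h(X_{1,n}|\cR)=\sum_{k=1}^KI_h(X_{1,n};W_k|W_{1:k-1},\cR).
\end{align}
The $k$th term vanishes unless $n\in\cs_k$, and it never exceeds $I_h(A;W_k|W_{1:k-1},\cR)$. Since $|\cs_k|=2$, summing over $n$ gives
\begin{align}
\frac{1}{\mathscr C_{PIR}(G)}\leq2h(A|\cR)\leq2\big(1+h(A|W_1)\big)\leq2(1+\rho),
\end{align}
where the last step uses Lemma~\ref{lem:indep} and \eqref{eq:basic}. This proves Theorem~\ref{thm:finite}.

Finally, consider the star in which leaf $k\in[K]$ stores $W_k$ and server $N$ is the center. Let $d_n=h(X_{j,n})$, so that $D=\sum_nd_n$. Summing \eqref{eq:g1} over the leaves and using \eqref{eq:s2} with $n_0=N$, we have
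\begin{align}
K\rho\geq m-1+\sum_{n=1}^Kd_n+K(K-1)-\frac{2K^3}{m}.
\end{align}
The assumption on $\rho$ then gives $\sum_{n=1}^Kd_n\leq K\lambda$. Number the leaves so that $d_1\leq\cdots\leq d_K$. Then $d_1+\cdots+d_k\leq k\lambda$ for every $k$.

We now argue as for PIR on stars \cite{SGT23}. Given $(W_{k+1:K},\cR,\cq)$, the answers of leaves $k+1,\ldots,K$ are known. Reliability therefore gives
\begin{align}
h(W_k|A_{j,N}^{[k]},W_{k+1:K},\cR)\leq d_1+\cdots+d_k\leq k\lambda.
\end{align}
By Lemma~\ref{lem:swap} and the chain rule,
\begin{align}
D\geq h(X_{j,N}|\cR)&=\sum_{k=1}^KI_h(X_{j,N};W_k|W_{k+1:K},\cR)\\
&\geq\sum_{k=1}^K\max\{1-k\lambda,0\}.
\end{align}
If $\rho-\rho_m^*(G)\to0$ as $m\to\infty$, Theorem~\ref{thm:main} allows us to take $\delta\to0$. Then $\lambda\to\frac1K$, and the last sum tends to $\frac{K-1}{2}$. This completes the proof of Theorem~\ref{thm:star}.

\end{document}
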